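\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,enumerate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\fmax}{\Box\hspace{-.55em}\lor}
\newcommand{\bmax}{\cup\hspace{-.52em}\lor}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\tX}{\widetilde{X}}

\begin{document}

\title{Sharp lower bounds in the free additive-to-max formula for arbitrary operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ueda showed that the limit map $\Phi$ of the free multiplicative law of large numbers sends normalized free additive powers of a law on $[0,\infty)$ to free max-convolution powers. We determine what remains of this identity for an arbitrary, possibly non-normal operator, when $\Phi$ is applied to the squared modulus. For powers of order $t>1$, the $u$-quantile of the additive side lies between $u^2/(u^2+t-1)$ and $1$ times that of the max side, and both constants are optimal. Under a logarithmic moment assumption the lower factor improves to $u/(u+t-1)$ in the sense of log-majorization, and $R$-diagonal operators attain this bound. We characterize the test functions of class $C[0,\infty)\cap C^2(0,\infty)$ for which $R$-diagonal operators are minimizers. As a consequence we obtain the best lower bound for the $L^p$-norm, $0\le p\le2$, of a sum of $*$-free identically distributed operators, without centering or symmetry.
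\end{abstract}

\section{Introduction}

We write $\mathcal P$ for the probability measures on $\mathbb R$ and $\mathcal P_+$ for those carried by $[0,\infty)$. The images of $\mu$ under $x\mapsto cx$ and $x\mapsto x^a$ are written $D_c(\mu)$ and $\mu^a$. Tucci \cite{T10} and Haagerup and M\"oller \cite{HM13} proved that $(\mu^{\boxtimes m})^{1/m}$ has a weak limit $\Phi(\mu)$ for each $\mu\in\mathcal P_+$. The {\it free max-convolution} of Ben Arous and Voiculescu \cite{BV06} has the powers
\[
\nu^{\fmax t}([0,x])=\max\{t\nu([0,x])-(t-1),0\},\qquad t\ge1 .
\]
Ueda \cite[Theorem 1.1]{U20} connected the two notions by the identity
\begin{align}\label{eq:ueda}
\Phi(D_{1/t}(\mu^{\boxplus t}))=\Phi(\mu)^{\fmax t},\qquad \mu\in\mathcal P_+,\quad t\ge1 .
\end{align}
Hasebe and Ueda \cite{HU20} later derived homomorphisms from additive to max-convolutions from $\Phi$, again on $\mathcal P_+$.

The law of large numbers itself does not require positivity. Let $X$ be any operator affiliated with a tracial $W^*$-probability space $(\M,\tau)$, let $\mu_{X^*X}$ be the law of $X^*X$, and let $X_1,X_2,\dots$ be $*$-free copies of $X$. Then $|X_1\cdots X_m|^{2/m}$ converges in law to $\Phi(\mu_{X^*X})$. Put
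\[
Q_X(u):=\inf\{x\ge 0:\Phi(\mu_{X^*X})([0,x])\ge u\},\qquad u_t:=1-\frac{1-u}{t},\qquad 0<u<1 .
\]
The numbers $\frac12\log Q_X(u)$ are the {\it Lyapunov exponents} of $X$ (see \cite{K08,T10}), and $Q_X(u_t)$ is the $u$-quantile of $\Phi(\mu_{X^*X})^{\fmax t}$. Thus \eqref{eq:ueda} computes the Lyapunov exponents of the quadratic mean $(\frac1n\sum_{j\le n}X_j^*X_j)^{1/2}$. In this paper we ask how far they can be from those of the arithmetic mean $\frac1n\sum_{j\le n}X_j$, in which cancellation occurs.

To include real orders $t>1$, we take a projection $P$ of trace $1/t$ which is $*$-free from $X$, and set
\[
X^{\boxplus t}:=tPXP\quad\text{in }(P\M P,\tau_t),\qquad \tau_t:=t\tau|_{P\M P}.
\]
If $X$ is selfadjoint with law $\mu$, then $X^{\boxplus t}$ has law $\mu^{\boxplus t}$. For an integer $n$, the operators $|X^{\boxplus n}|$ and $|X_1+\dots+X_n|$ have the same law. Note that $t^{-2}Q_{X^{\boxplus t}}$ is the function $Q$ of the mean $t^{-1}X^{\boxplus t}$.

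For $R$-diagonal $X$, the function $Q_{X^{\boxplus t}}$ is known explicitly. This is due to Haagerup and Larsen \cite{HL00} for integer $t$ (see also \cite{KT18}), to Campbell, O'Rourke and Renfrew \cite{COR} for real $t$, and to Kargin \cite{K26} for compressions of unbounded operators. For general $X$ it is not determined by the law of $|X|$, and we know of no earlier sharp lower bound. In Section 3.1 we prove the following one.

\begin{theorem}\label{thm:point}
For every affiliated operator $X$, every $t>1$ and every $0<u<1$,
\begin{align}\label{eq:point}
\frac{u^2}{u^2+t-1}\,Q_X(u_t)\ \le\ t^{-2}Q_{X^{\boxplus t}}(u)\ \le\ Q_X(u_t).
\end{align}
For each pair $(t,u)$ both constants are optimal, already among projections $X$.
\end{theorem}

The upper bound is a quick consequence of \eqref{eq:ueda}, and the lower bound is the new part. For $\mu\in\mathcal P$, the theorem compares $\Phi((D_{1/t}(\mu^{\boxplus t}))^2)$ with $\Phi(\mu^2)^{\fmax t}$.

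The lower constant cannot be approached at all levels by the same operator. We call $X$ {\it log-integrable} if $\tau(\log^+|X|)<\infty$, and {\it balanced} if
\[
\tau\big(X(y^2+X^*X)^{-1}\big)=0\qquad\text{for all }y>0 .
\]
An operator with the same $*$-distribution as $-X$ is balanced. This covers $R$-diagonal operators and selfadjoint operators with symmetric law, so every law of $|X|$ occurs for a balanced operator. In Section 3.2 we show that balanced operators have the smallest partial sums of top Lyapunov exponents.

\begin{theorem}\label{thm:major}
Let $X$ be log-integrable and $t>1$. Then
\begin{align}\label{eq:major}
\int_u^1\log\big(t^{-2}Q_{X^{\boxplus t}}(r)\big)\,dr\ \ge\ \int_u^1\log\Big(\frac{r}{r+t-1}\,Q_X(r_t)\Big)\,dr,\qquad 0\le u<1 ,
\end{align}
where the value $-\infty$ is allowed. Equality holds for all $u$ if and only if $X$ is balanced.
\end{theorem}

Let $\tX$ be a balanced operator, for instance an $R$-diagonal one, such that $|\tX|$ has the law of $|X|$. The law of $|\tX^{\boxplus t}|$ does not depend on this choice (Lemma \ref{lem:bal}). In Section 3.3 we determine how far the minimality of $\tX$ extends.

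\begin{theorem}\label{thm:loewner}
Let $t>1$ and let $f\in C[0,\infty)\cap C^2(0,\infty)$ be real-valued. The following are equivalent.
\begin{enumerate}[(i)]
\item $\tau_t\big(f(|X^{\boxplus t}|^2)\big)\ge\tau_t\big(f(|\tX^{\boxplus t}|^2)\big)$ for all log-integrable $X$, both sides being defined in $(-\infty,\infty]$.
\item The same inequality holds for all selfadjoint $X$ with finite spectrum.
\item The function $x\mapsto xf'(x)$ is operator monotone on $(0,\infty)$.
\end{enumerate}
\end{theorem}

In particular, the inequality holds for $f(x)=x^{p/2}$ when $0<p\le 2$, and fails for every $p>2$. Put $\|X\|_p:=\tau(|X|^p)^{1/p}$, and let $\|X\|_0:=\exp\tau(\log|X|)$ be the {\it Fuglede--Kadison determinant}.

\begin{corollary}\label{cor:norm}
Let $0\le p\le2$ and $n\ge2$. Let $X_1,\dots,X_n$ be $*$-free copies of an operator $X\in L^p$ (log-integrable if $p=0$), and let $U_1,\dots,U_n$ be $*$-free Haar unitaries. Then
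\[
\|X_1+\dots+X_n\|_p\ \ge\ \|U_1+\dots+U_n\|_p\,\|X\|_p .
\]
For $p=0$ the constant equals $(n-1)^{(n-1)/2}n^{1-n/2}$. The inequality fails for every $p>2$.
\end{corollary}

In Section 4 we give the example which shows that Theorem \ref{thm:point} is optimal, and we compare with the Boolean and classical cases. The classical analogue of Corollary \ref{cor:norm} is false for three summands. In Section 5 we prove the corollary for all real $t>1$.

Our tools are the Hermitian reduction (see \cite{BSS18}) and subordination for convolution powers \cite{BB04,ABFN13}. Formulas for logarithmic potentials in terms of subordination, such as \eqref{eq:L} below, have precedents in \cite{HS07,Z22,BCG25}. The new step is to compare the subordination point, which lies in a three-dimensional half-space, with a suitable point of the vertical axis.

\section{Preliminaries}

\subsection{Limit theorem for free multiplicative convolution}

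For $\mu\in\mathcal P_+\setminus\{\delta_0\}$ let $\psi_\mu(x)=\int \frac{rx}{1-rx}\,d\mu(r)$, $x<0$, and $S_\mu(x)=\frac{1+x}{x}\psi_\mu^{-1}(x)$. By \cite[Theorem 2]{HM13}, we have $\Phi(\mu)(\{0\})=\mu(\{0\})$, and the $u$-quantile of $\Phi(\mu)$ is $1/S_\mu(u-1)$ for $\mu(\{0\})<u<1$. Define
\[
N_X(y):=\tau\big(y^2(y^2+X^*X)^{-1}\big),\qquad L_X(y):=\tfrac12\tau\big(\log(y^2+X^*X)\big),\qquad y>0 .
\]
If $X\ne0$, then $N_X$ is an increasing bijection onto $(\mu_{X^*X}(\{0\}),1)$. Since $\psi_{\mu_{X^*X}}(-y^{-2})=N_X(y)-1$, we get
\begin{align}\label{eq:Q}
Q_X(u)=y^2\,\frac{1-u}{u}\ \text{ if }N_X(y)=u,\qquad Q_X(u)\le y^2\,\frac{1-u}{u}\ \text{ if }N_X(y)\ge u .
\end{align}
In other words, $q_X(u):=\frac{u}{1-u}Q_X(u)$ is the quantile function of the distribution function $r\mapsto N_X(\sqrt r)$. Parts (1) and (2) of the next lemma go back to \cite[Lemma 10 and Proposition 1]{HM13}.

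\begin{lemma}\label{lem:mom}
Let $X$ be log-integrable.
\begin{enumerate}[(1)]
\item For $0<p<2$ we have $\|X\|_p^p=\int_0^1Q_X^{p/2}\,d\beta_p$, where $\beta_p$ is the probability measure on $(0,1)$ with density proportional to $(u/(1-u))^{p/2}$.
\item $2\log\|X\|_0=\int_0^1\log Q_X(u)\,du$.
\item For $0<u<1$ we have $\int_u^1\log q_X(r)\,dr=\inf_{y>0}\{2L_X(y)-2u\log y\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take independent classical random variables $\xi\sim\mu_{X^*X}$ and $\theta$ with $\mathbb P(\theta\le r)=r/(1+r)$. Then $\mathbb P(\xi\theta\le r)=N_X(\sqrt r)$. So $\xi\theta$ has quantile function $q_X$, and $\theta$ has quantile function $u/(1-u)$. Taking the expectations of $(\xi\theta)^{p/2}$ and of $\log(\xi\theta)$ gives (1) and (2).

For a nondecreasing $\phi:(0,1)\to[-\infty,\infty)$ with integrable positive part,
\[
\int_u^1\phi=\inf_{c\in\mathbb R}\Big\{(1-u)c+\int_0^1(\phi-c)_+\Big\}.
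\]
Apply this to $\phi=\log q_X$ and $c=\log y^2$. The expectation of $\log^+(a\theta)$ is $\log(1+a)$ for $a\ge 0$, so $\int_0^1(\phi-c)_+=2L_X(y)-2\log y$. This gives (3).
\end{proof}

\subsection{Free additive powers of operators}

For bounded $X$, the $*$-cumulants of $X^{\boxplus t}$ are $t$ times those of $X$ \cite[Theorem 14.10]{NS06}. This gives the two descriptions of $X^{\boxplus t}$ stated in the introduction.

For unbounded $X$ we use the truncations $X_{[k]}:=X\mathbf 1_{[0,k]}(|X|)$. The {\it rank} of an operator is the trace of its support projection. The ranks of $X-X_{[k]}$ and $X^{\boxplus t}-X_{[k]}^{\boxplus t}$ tend to $0$, and a perturbation of rank $\varepsilon$ changes spectral distribution functions by at most $\varepsilon$. Hence both descriptions remain valid. Log-integrable operators form an algebra on which $\|\cdot\|_0$ is multiplicative \cite[Section 2]{HS07}. In particular, $X^{\boxplus t}$ is log-integrable if $X$ is.

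We also recall the law of two free projections $E,P$ of traces $\alpha<q$ (see \cite{VDN92}). The spectrum of $EPE$ in $E\M E$ is contained in
\begin{align}\label{eq:two}
[\lambda_-,\lambda_+]\cup\{1\},\qquad \lambda_\pm=\Big(\sqrt{q(1-\alpha)}\pm\sqrt{\alpha(1-q)}\Big)^2,
\end{align}
and it does not contain $1$ if $\alpha+q<1$.

\subsection{Cauchy transforms on the upper half-space}

We write points of the Euclidean space $\mathbb C\times\mathbb R$ as $z=(z_1,z_0)$, and we put $e=(0,1)$ and $\Hs=\{z:z_0>0\}$. A point is {\it vertical} if $z_1=0$. For $z\in\Hs$ set $H_z:=|z_1-X|^2+z_0^2$ and
\[
g_X(z):=\Big(\tau\big((z_1-X)H_z^{-1}\big),\ z_0\tau(H_z^{-1})\Big),\qquad F_X(z):=\frac{g_X(z)}{|g_X(z)|^2},\qquad h_X(z):=F_X(z)-z .
\]
The maps $g_X,F_X:\Hs\to\Hs$ are real analytic, and
\begin{align}\label{eq:N}
N_X(y)=y\,\frac{F_X(ye)_0}{|F_X(ye)|^2}.
\end{align}
The operator $X$ is balanced if and only if $F_X(ye)$ is vertical for all $y>0$. In that case $F_X(ye)=ye/N_X(y)$.

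These maps come from the matrix-valued Cauchy transform. Let $\E=\mathrm{id}\otimes\tau:M_2(\M)\to M_2(\mathbb C)$ and
\[
\bX=\begin{pmatrix}0&X\\X^*&0\end{pmatrix},\qquad \hat z=\begin{pmatrix}iz_0&z_1\\ \bar z_1&iz_0\end{pmatrix},\qquad\text{so that}\quad \hat z\hat z^*=\hat z^*\hat z=|z|^2 .
\]
Inverting the $2\times2$ matrix $\hat z-\bX$ gives
\begin{align}\label{eq:matrix}
\E\big[(\hat z-\bX)^{-1}\big]=\widehat{g_X(z)}^{\,*}=\widehat{F_X(z)}^{-1}.
\end{align}
In particular $|g_X(z)|\le1/z_0$. The following is a form of the Schwarz--Pick lemma.

\begin{lemma}\label{lem:pick}
For $z,\zeta\in\Hs$ we have $h_X(z)_0\ge0$ and
\[
|h_X(z)-h_X(\zeta)|^2\le\frac{h_X(z)_0\,h_X(\zeta)_0}{z_0\,\zeta_0}\,|z-\zeta|^2 .
\]
\end{lemma}
\begin{proof}
For $a\in\{\hat z,\hat z^*,\hat\zeta,\hat\zeta^*\}$ put $\mathcal F(a)=\E[(a-\bX)^{-1}]^{-1}$ and $K(a)=\mathcal F(a)(a-\bX)^{-1}-1$. For two such matrices $a,b$, the resolvent identity gives
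\[
\mathcal F(a)-a-(\mathcal F(b)-b)=\E\big[K(a)(a-b)K(b^*)^*\big].
\]
Taking $b=a^*$, we see that $\E[K(a)K(a)^*]$ is the scalar $h_X(z)_0/z_0$ for both $a=\hat z$ and $a=\hat z^*$, and similarly for $\zeta$. This proves the first claim. For the second, take $a=\hat z$, $b=\hat\zeta$ and apply the Cauchy--Schwarz inequality $\|\E[AB^*]\|^2\le\|\E[AA^*]\|\,\|\E[BB^*]\|$ to $A=K(a)(a-b)$ and $B=K(b^*)$.
\end{proof}

\subsection{Subordination}

Fix $t>1$. For $y>0$ define two points of $\Hs$ by
\begin{align}\label{eq:omega}
w=w(y):=F_{X^{\boxplus t}}(ye),\qquad \omega=\omega(y):=\frac yt\,e+\frac{t-1}{t}\,w .
\end{align}

\begin{lemma}\label{lem:sub}
We have $F_X(\omega)=w$. Moreover, $\omega$ is the only solution in $\Hs$ of
\begin{align}\label{eq:fix}
\omega=ye+(t-1)h_X(\omega).
\end{align}
\end{lemma}
\begin{proof}
Let $X$ be bounded, and let $R$ be the $M_2(\mathbb C)$-valued $R$-transform of $\bX$ (see \cite[Chapters 9 and 10]{MS17}). Matrix-valued cumulants are linear in the scalar cumulants of the entries. Hence the $R$-transform belonging to $X^{\boxplus t}$ is $tR$. For large $y$ the matrix $\gamma=\hat w^{-1}$ is small, and $iy=\gamma^{-1}+tR(\gamma)$. Therefore $\hat\omega=\gamma^{-1}+R(\gamma)$, and so $\E[(\hat\omega-\bX)^{-1}]=\gamma$. Thus $F_X(\omega)=w$ for large $y$, and then for all $y>0$ by analyticity.

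For general $X$, the resolvents in \eqref{eq:matrix} for $X$ and $X_{[k]}$ differ by an operator of norm at most $2/z_0$ whose rank tends to $0$. So $g_{X_{[k]}}\to g_X$ locally uniformly on $\Hs$, and likewise for the powers. The identity passes to the limit, and \eqref{eq:fix} follows from \eqref{eq:omega}.

If $\omega,\omega'$ both solve \eqref{eq:fix}, then $\omega_0,\omega_0'\ge y$, and Lemma \ref{lem:pick} gives
\[
|\omega-\omega'|^2\le(1-y/\omega_0)(1-y/\omega_0')\,|\omega-\omega'|^2 .
\]
Hence $\omega=\omega'$.
\end{proof}

From now on $\tX$ denotes a selfadjoint operator with symmetric law such that $|\tX|$ has the law of $|X|$. Its points \eqref{eq:omega} are denoted by $\tilde w,\tilde\omega$. They are vertical, because the law of $\tX^{\boxplus t}$ is symmetric.

\begin{lemma}\label{lem:bal}
The operator $X$ is balanced if and only if $\omega(y)$ is vertical for all $y>0$. In this case $|X^{\boxplus t}|$ and $|\tX^{\boxplus t}|$ have the same law.
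\end{lemma}
\begin{proof}
If $X$ is balanced, then $h_X=h_{\tX}$ on the vertical axis. So $\tilde\omega$ solves \eqref{eq:fix}, and $\omega=\tilde\omega$. Hence $w=\tilde w$, and $N_{X^{\boxplus t}}=N_{\tX^{\boxplus t}}$ by \eqref{eq:N}. This function determines the law of the modulus.

Conversely, suppose that all $\omega(y)$ are vertical. They fill a vertical half-line, since $\omega(y)_0\ge y$. On this half-line $F_X(\omega)=w$ is vertical. By analyticity, $F_X$ is vertical on the whole axis.
\end{proof}

\subsection{Fuglede--Kadison determinants}

For log-integrable $X$ and $z\in\Hs$ put $\mathcal L_X(z):=\frac12\tau(\log H_z)$, so that $\mathcal L_X(ye)=L_X(y)$.

\begin{lemma}\label{lem:det}
Let $X$ be log-integrable. Then $\nabla\mathcal L_X=g_X$, and for $z,\zeta\in\Hs$,
\begin{align}\label{eq:jensen}
\mathcal L_X(\zeta)-\mathcal L_X(z)\le\frac12\log\Big(1+2\langle g_X(z),\zeta-z\rangle+\frac{g_X(z)_0}{z_0}|\zeta-z|^2\Big).
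\end{align}
Moreover, with the notation \eqref{eq:omega},
\begin{align}\label{eq:L}
L_{X^{\boxplus t}}(y)=t\mathcal L_X(\omega)-(t-1)\log|w| .
\end{align}
\end{lemma}
\begin{proof}
Put $A=z_1-X$, $d=\zeta_1-z_1$ and
\[
T:=H_z^{-1/2}H_\zeta H_z^{-1/2}=1+H_z^{-1/2}(\bar dA+dA^*)H_z^{-1/2}+(|d|^2+\zeta_0^2-z_0^2)H_z^{-1}.
\]
This operator is positive and bounded, $\|T-1\|=O(|\zeta-z|)$ as $\zeta\to z$, and $\tau(T)$ is the argument of the logarithm in \eqref{eq:jensen}. By multiplicativity of the determinant, $2\mathcal L_X(\zeta)-2\mathcal L_X(z)=\tau(\log T)$. Jensen's inequality gives \eqref{eq:jensen}. The expansion $\tau(\log T)=\tau(T-1)+O(|\zeta-z|^2)$ gives the gradient.

By Lemma \ref{lem:sub}, the vector $g:=w/|w|^2$ equals both $g_X(\omega)$ and $g_{X^{\boxplus t}}(ye)$. The derivative in $y$ of the right side of \eqref{eq:L} is therefore
\[
\langle g,\,t\omega'(y)-(t-1)w'(y)\rangle=\langle g,e\rangle,
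\]
which is the derivative of the left side. As $y\to\infty$, dominated convergence gives $w/y\to e$, and hence $|\omega-ye|=o(y)$. Since $|g_X(z)|\le1/z_0$, it follows that $\mathcal L_X(\omega)-L_X(y)\to0$. So both sides of \eqref{eq:L} are $\log y+o(1)$, and they coincide.
\end{proof}

\section{Proof of main theorems}

\subsection{Proof of Theorem \ref{thm:point}}

We prove the two inequalities here. Their optimality is shown in Example \ref{ex:proj}.

\begin{proof}[Proof of the upper bound]
We have $(PXP)^*(PXP)\le PX^*XP$, and the right side has law $D_{1/t}(\mu_{X^*X}^{\boxplus t})$ in $P\M P$. As $Z^*Z$ increases, $N_Z$ decreases, so $Q_Z$ increases by \eqref{eq:Q}. Now apply \eqref{eq:ueda} to $\mu_{X^*X}$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Put $Z=X^{\boxplus t}$, $s=t-1$ and $m=\mu_{Z^*Z}(\{0\})$. If $Z=0$, then $w=\omega=ye$. So $N_X(y)=1$ by Lemma \ref{lem:sub}, and $X=0$. We may therefore assume that $m<1$.

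It suffices to treat $u\in(m,1)$. Indeed, if $m>0$, then $Q_Z(u)\to0$ as $u\downarrow m$ by \eqref{eq:Q}. The bound for $u>m$ and the monotonicity of $Q_X$ then force $Q_X(u_t)=0$ for all $u\le m$.

Fix $u\in(m,1)$. After multiplying $X$ by a positive constant, we may assume that $N_Z(1)=u$. Put
\[
v:=\frac{1-u}{u}=Q_Z(u),\qquad v':=\frac{1-u_t}{u_t}=\frac{v}{t+sv}.
\]
We will find a height $\eta$ with $N_X(\eta)\ge u_t$ and then use \eqref{eq:Q}.

\medskip\noindent
{\bf Step 1. The subordination point.} Take $y=1$ and $h:=h_X(\omega)$. By Lemma \ref{lem:sub},
\[
w=e+th,\qquad \omega=e+sh .
\]
By \eqref{eq:N} we have $|w|^2=(1+v)w_0$, that is, $|w_1|^2=w_0(v-th_0)$. Hence
\begin{align}\label{eq:delta}
\delta:=\frac vt-h_0\in\Big[0,\frac vt\Big],\qquad |h_1|^2=\frac{\delta w_0}{t}.
\end{align}

\noindent
{\bf Step 2. Choice of the height.} Define
\[
a:=\omega_0-\frac{s\delta}{v},\qquad a':=\omega_0+\frac{svw_0}{t},\qquad \eta:=\sqrt{aa'},\qquad \lambda:=\sqrt{a'/a}.
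\]
Here $a\ge1-s/t>0$ and $\lambda>1$. By \eqref{eq:delta},
\[
(\omega_0-a)(a'-\omega_0)=s^2|h_1|^2=|\omega_1|^2 .
\]
Therefore $|\omega|^2+\eta^2=(a+a')\omega_0$, and so
\[
|\omega-\eta e|^2=\omega_0\,\eta\,(\lambda+\lambda^{-1}-2).
\]
Put $k:=h_X(\eta e)$. Lemma \ref{lem:pick} gives $|k-h|^2\le(\lambda+\lambda^{-1}-2)h_0k_0$, which is the same as
\[
|k_1-h_1|^2\le(k_0-\lambda^{-1}h_0)(\lambda h_0-k_0).
\]
Thus the point $z:=F_X(\eta e)=k+\eta e$ satisfies
\begin{align}\label{eq:ball}
\alpha\le z_0\le\beta,\qquad |z_1-h_1|^2\le(z_0-\alpha)(\beta-z_0),
\end{align}
where $\alpha:=\eta+\lambda^{-1}h_0$ and $\beta:=\eta+\lambda h_0$.

\medskip\noindent
{\bf Step 3. The bound $N_X(\eta)\ge u_t$.} Put $\gamma:=(1+v')\eta$. We have $\eta=\lambda a=a'/\lambda$, $\omega_0=1+sh_0$ and $\omega_0+h_0=w_0$. These give
\[
\lambda\alpha=a'+h_0=\frac{(t+sv)w_0}{t},\qquad
\frac{\gamma-\beta}{\lambda}=v'a-h_0=\frac{v-th_0-s\delta}{t+sv}=\frac{\delta}{t+sv}.
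\]
So $\gamma\ge\beta$, and $\alpha(\gamma-\beta)=|h_1|^2$ by \eqref{eq:delta}. By \eqref{eq:ball} and the Cauchy--Schwarz inequality,
\[
|z_1|\le\sqrt{(z_0-\alpha)(\beta-z_0)}+\sqrt{\alpha(\gamma-\beta)}\le\sqrt{z_0(\gamma-z_0)} .
\]
Hence $|z|^2\le\gamma z_0$, and \eqref{eq:N} yields $N_X(\eta)\ge\eta/\gamma=u_t$.

\medskip\noindent
{\bf Step 4. Conclusion.} Since $h_0\le v/t$, we have $\omega_0\le(t+sv)/t$ and $w_0\le1+v$. Therefore
\[
a\le\frac{t+sv}{t},\qquad a'\le\frac{1+s(1+v)^2}{t}=\frac{u^2+s}{tu^2}.
\]
Finally, by \eqref{eq:Q},
\[
Q_X(u_t)\le v'\eta^2=v'aa'\le\frac{u^2+s}{u^2}\cdot\frac{v}{t^2}=\frac{u^2+t-1}{u^2}\cdot t^{-2}Q_Z(u).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:major}}

We first identify the right side of \eqref{eq:major}. For $R$-diagonal operators this is the formula of \cite{HL00,COR,K26}.

\begin{lemma}\label{lem:balQ}
If $X$ is balanced, then $t^{-2}Q_{X^{\boxplus t}}(u)=\dfrac{u}{u+t-1}\,Q_X(u_t)$ for $0<u<1$.
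\end{lemma}
\begin{proof}
If $Q_{X^{\boxplus t}}(u)=0$, then $Q_X(u_t)=0$ by Theorem \ref{thm:point}. Otherwise $u=N_{X^{\boxplus t}}(y)$ for some $y>0$. The points $w,\omega$ are vertical. So $y=uw_0$, $\omega_0=u_tw_0$ and $N_X(\omega_0)=\omega_0/w_0=u_t$. By \eqref{eq:Q},
\[
Q_{X^{\boxplus t}}(u)=w_0^2\,u(1-u),\qquad Q_X(u_t)=w_0^2\,u_t(1-u_t).
\]
The ratio of these numbers is $t^2u/(u+t-1)$.
\end{proof}

The main step is the following inequality between regularized determinants.

\begin{proposition}\label{prop:det}
Let $X$ be log-integrable and $y>0$. Then $L_{X^{\boxplus t}}(y)\ge L_{\tX^{\boxplus t}}(y)$, and the inequality is strict if $\omega(y)$ is not vertical.
\end{proposition}
\begin{proof}
Put $b:=(y/t)e$ and
\[
V(z):=t\mathcal L_X(z)-(t-1)\log\frac{t|z-b|}{t-1},\qquad z\in\Hs\setminus\{b\}.
\]
Since $\omega-b=\frac{t-1}{t}w$, formula \eqref{eq:L} says that $L_{X^{\boxplus t}}(y)=V(\omega)$. On the vertical axis, $V$ depends only on the law of $|X|$. Hence also $L_{\tX^{\boxplus t}}(y)=V(\tilde\omega)$. For $\eta>y/t$,
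\[
\frac{d}{d\eta}V(\eta e)=\frac t\eta\Big(N_X(\eta)-\frac{(t-1)\eta}{t\eta-y}\Big).
\]
The bracket is strictly increasing. It vanishes at $\eta=\tilde\omega_0$, because $N_X(\tilde\omega_0)=\tilde\omega_0/\tilde w_0$ and $(t-1)\tilde w_0=t\tilde\omega_0-y$. Consequently
\begin{align}\label{eq:min}
L_{\tX^{\boxplus t}}(y)=\min_{\eta>y/t}V(\eta e).
\end{align}

It remains to find a point of the vertical half-line above $b$ at which $V$ is at most $V(\omega)$. Put $c:=\omega-(\omega_0/w_0)w$. Since $g_X(\omega)=w/|w|^2$, we have
\[
2\langle g_X(\omega),\zeta-\omega\rangle+\frac{g_X(\omega)_0}{\omega_0}|\zeta-\omega|^2=\frac{g_X(\omega)_0}{\omega_0}\big(|\zeta-c|^2-|\omega-c|^2\big).
\]
By \eqref{eq:jensen}, it follows that $\mathcal L_X\le\mathcal L_X(\omega)$ on $\Sigma\cap\Hs$, where $\Sigma$ is the sphere with center $c$ passing through $\omega$.

By \eqref{eq:omega} we have $\omega_0/w_0>(t-1)/t$. So $b=\omega-\frac{t-1}{t}w$ lies strictly between $c$ and $\omega$, and in particular inside $\Sigma$. The vertical half-line above $b$ therefore meets $\Sigma$ at a point $\zeta$, and
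\[
|\zeta-b|\ge|\zeta-c|-|b-c|=|\omega-b|,
\]
with equality only if $\zeta=\omega$. Thus $V(\zeta)\le V(\omega)$, strictly so if $\omega$ is not vertical. Together with \eqref{eq:min} this proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:major}]
Proposition \ref{prop:det} and Lemma \ref{lem:mom}(3) give
\[
\int_u^1\log q_{X^{\boxplus t}}(r)\,dr\ge\int_u^1\log q_{\tX^{\boxplus t}}(r)\,dr,\qquad 0<u<1 .
\]
Subtract $\int_u^1\log\frac{t^2r}{1-r}\,dr$ from both sides and apply Lemma \ref{lem:balQ} to $\tX$. This gives \eqref{eq:major} for $u>0$, and the case $u=0$ follows by monotone convergence.

If $X$ is balanced, then the integrands in \eqref{eq:major} agree by Lemma \ref{lem:balQ}. Conversely, equality for all $u$ implies that $Q_{X^{\boxplus t}}=Q_{\tX^{\boxplus t}}$. Then $|X^{\boxplus t}|$ and $|\tX^{\boxplus t}|$ have the same law, and equality holds in Proposition \ref{prop:det} for all $y$. So every $\omega(y)$ is vertical, and $X$ is balanced by Lemma \ref{lem:bal}.
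\end{proof}

\subsection{Proof of Theorem \ref{thm:loewner}}

For a $C^1$ function $k$ we write $k^{[1]}(x,y)=(k(x)-k(y))/(x-y)$, with the value $k'(x)$ on the diagonal. The necessity of (iii) comes from the following expansion.

\begin{lemma}\label{lem:exp}
Let $\rho$ be a finitely supported probability measure on $\mathbb R\setminus\{0\}$, and put $\mu_\varepsilon=(1-\varepsilon)\delta_0+\varepsilon\rho$. Let $\varphi\in C(\mathbb R)\cap C^2(\mathbb R\setminus\{0\})$ satisfy $\varphi(0)=0$, and put $J(x,y):=xy\,(\varphi')^{[1]}(x,y)$. Then, as $\varepsilon\downarrow0$,
\[
\int\varphi\,d\mu_\varepsilon^{\boxplus t}=t\varepsilon\int\varphi\,d\rho+\frac{t(t-1)}{2}\,\varepsilon^2\iint J\,d\rho\,d\rho+o(\varepsilon^2).
\]
\end{lemma}
\begin{proof}
Let $X$ be selfadjoint with law $\mu_\varepsilon$, and let $E$ be its support projection, so that $\tau(E)=\varepsilon$. Put $W=tEPE$ and $D=W-E=E(tP-1)E$. By \eqref{eq:two}, $\|D\|=O(\sqrt\varepsilon)$. For $n\ge1$ we have
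\[
\int x^n\,d\mu_\varepsilon^{\boxplus t}=t\,\tau((tPXP)^n)=t\,\tau((XW)^n).
\]
By polynomial approximation, $\int\varphi\,d\mu_\varepsilon^{\boxplus t}=t\,\tau(\varphi(W^{1/2}XW^{1/2}))$. The spectrum of $W^{1/2}XW^{1/2}$ in $E\M E$ lies within $O(\sqrt\varepsilon)$ of the atoms of $\rho$. So if $\varphi,\varphi',\varphi''$ vanish at these atoms, the integral is $o(\varepsilon^2)$ and the lemma holds. By Hermite interpolation, it therefore suffices to treat $\varphi(x)=x^n$ with $n\ge1$.

Expand $\tau((X+XD)^n)$ in powers of $D$. The element $tP-1$ is free from $X$, with mean $0$ and variance $t-1$. Hence
\[
\tau(X^nD)=0,\qquad \tau(X^jDX^{n-j}D)=(t-1)\tau(X^j)\tau(X^{n-j}),\quad 1\le j\le n-1 .
\]
The terms with at least three factors $D$ are $O(\tau(E)\|D\|^3)=O(\varepsilon^{5/2})$. Thus
\[
\tau((XW)^n)=\tau(X^n)+\frac{n(t-1)}{2}\sum_{j=1}^{n-1}\tau(X^j)\tau(X^{n-j})+O(\varepsilon^{5/2}).
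\]
This is the claim, since $J(x,y)=n\sum_{j=1}^{n-1}x^jy^{n-j}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loewner}]
Put $k(x)=xf'(x)$. We use L\"owner's theorem (see \cite[Chapter V]{B97}) in two forms. First, $k$ is operator monotone if and only if all matrices $(k^{[1]}(x_i,x_j))_{i,j}$ are positive semidefinite. Second, an operator monotone $k$ on $(0,\infty)$ with $k(0+)=0$ can be written as $k(x)=bx+\int_{(0,\infty)}\frac{x}{x+r}\,d\sigma(r)$, with $b\ge0$ and a positive measure $\sigma$.

The implication (i)$\Rightarrow$(ii) is trivial.

(ii)$\Rightarrow$(iii). Take distinct $x_1,\dots,x_m>0$ and real numbers $c_j$ with $|c_j|<1/m$. Put
\[
\rho_0=\frac1{2m}\sum_j(\delta_{x_j}+\delta_{-x_j}),\qquad \rho_1=\frac12\sum_jc_j(\delta_{x_j}-\delta_{-x_j}).
\]
If $X$ has law $(1-\varepsilon)\delta_0+\varepsilon(\rho_0+\rho_1)$, then $\tX$ has law $(1-\varepsilon)\delta_0+\varepsilon\rho_0$. Apply Lemma \ref{lem:exp} to both laws, with the even function $\varphi(x)=f(x^2)-f(0)$. The terms of order $\varepsilon$ agree. Since $J(-x,-y)=J(x,y)$, the mixed terms in $\rho_0,\rho_1$ vanish. So (ii) implies $\iint J\,d\rho_1\,d\rho_1\ge0$. From $x\varphi'(x)=2k(x^2)$ we obtain
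\[
\frac{J(x,y)-J(x,-y)}{2}=2xy\,k^{[1]}(x^2,y^2),\qquad x,y>0 .
\]
Therefore
\[
0\le\iint J\,d\rho_1\,d\rho_1=2\sum_{i,j}c_ix_i\,c_jx_j\,k^{[1]}(x_i^2,x_j^2).
\]
By homogeneity this holds for all real $c_j$. Hence $k$ is operator monotone.

(iii)$\Rightarrow$(i). The function $k$ is nondecreasing, and $\int_0^1k(x)\,dx/x$ converges because $f$ is continuous at $0$. So $k(0+)=0$. Integrating the representation of $k$ gives
\[
f(x)=f(0)+bx+\int_{(0,\infty)}\log(1+x/r)\,d\sigma(r).
\]
By Proposition \ref{prop:det} with $y=\sqrt r$, the inequality in (i) holds for each function $\log(1+x/r)$. It holds for the function $x$, which is the increasing limit of $r\log(1+x/r)$ as $r\to\infty$. Tonelli's theorem then gives it for $f$.
\end{proof}

\section{Examples}

\subsection{Projections}

The upper bound in \eqref{eq:point} is attained by $X=1$. The next example shows that the lower bound is optimal, which completes the proof of Theorem \ref{thm:point}. Since $u^2/(u^2+t-1)<u/(u+t-1)$, it also shows that the integrals in Theorem \ref{thm:major} cannot be removed.

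\begin{example}\label{ex:proj}
Fix $t>1$ and $0<u<1$, and put $\alpha_0=(1-u)/t$. If $E$ is a projection of trace $\alpha$, then
\[
\lim_{\alpha\downarrow\alpha_0}\frac{t^{-2}Q_{E^{\boxplus t}}(u)}{Q_E(u_t)}=\frac{u^2}{u^2+t-1}.
\]
\end{example}
\begin{proof}
Put $q=1/t$ and let $\alpha_0<\alpha<q$. By \eqref{eq:Q}, $Q_E(r)=(r-1+\alpha)/r$ for $r>1-\alpha$. Since $u_t=1-\alpha_0$, we get
\[
Q_E(u_t)=\frac{\alpha-\alpha_0}{1-\alpha_0}.
\]

The law of $Y=PEP$ in $P\M P$ is $(1-t\alpha)\delta_0+t\alpha\nu$, where $\nu$ is the law of $EPE$ in $E\M E$. By \eqref{eq:two}, $\nu$ is supported in a fixed compact subset of $(0,1]$ for $\alpha$ near $\alpha_0$. We have $\nu=D_\alpha(((1-q)\delta_0+q\delta_1)^{\boxplus1/\alpha})$, so $S_\nu(x)=(1+\alpha x)/(q+\alpha x)$. By \cite[Proposition 3.13]{HS07},
\[
S_{\nu^{-1}}(x)=\frac1{S_\nu(-1-x)}=\frac{q-\alpha-\alpha x}{1-\alpha-\alpha x}.
\]
The moments $m_1,m_2$ of $\nu^{-1}$ satisfy $S_{\nu^{-1}}(x)=m_1^{-1}-(m_2-m_1^2)m_1^{-3}x+O(x^2)$. Hence
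\[
m_2=\frac{(1-\alpha)\big((q-\alpha)^2+q(1-q)\big)}{(q-\alpha)^3}\longrightarrow\frac{t(1-\alpha_0)(u^2+t-1)}{u^3}\qquad(\alpha\downarrow\alpha_0).
\]

Now $N_Y(y)=1-t\alpha+t\alpha m_2y^2+O(y^4)$, uniformly for $\alpha$ near $\alpha_0$. The solution of $N_Y(y)=u=1-t\alpha_0$ tends to $0$, so it satisfies $y^2\sim(\alpha-\alpha_0)/(\alpha_0m_2)$. By \eqref{eq:Q},
\[
t^{-2}Q_{E^{\boxplus t}}(u)=Q_Y(u)=\frac{t\alpha_0}{u}\,y^2\sim\frac{u^2}{u^2+t-1}\cdot\frac{\alpha-\alpha_0}{1-\alpha_0}.\qedhere
\]
\end{proof}

\subsection{Boolean convolution}

Ueda's identity has a Boolean counterpart \cite[Theorem 1.2]{U20}. It involves the Boolean additive powers $\mu^{\uplus t}$ of \cite{SW97} and the Boolean max-convolution powers (see \cite{VV18,U20}), which are given by
\[
\nu^{\bmax t}([0,x])=\frac{\nu([0,x])}{t-(t-1)\nu([0,x])}.
\]
On the real line this case is simpler than the free one: symmetric laws are extremal at every level.

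\begin{proposition}
Let $\mu\in\mathcal P$ and $t\ge1$. Then $\Phi(D_{1/t}((\mu^{\uplus t})^2))$ stochastically dominates $\Phi(\mu^2)^{\bmax t}$. The two measures coincide if $\mu$ is symmetric.
\end{proposition}
\begin{proof}
We write $N_\mu,Q_\mu,q_\mu$ for the functions of a selfadjoint operator with law $\mu$. Write the reciprocal Cauchy transform of $\mu$ at $iy$ as $iy(1+a+ib)$, where $a\ge0$ and $b\in\mathbb R$. That of $\mu^{\uplus t}$ is then $iy(1+ta+itb)$. Hence
\[
\frac1{N_{\mu^{\uplus t}}(y)}-1=ta+\frac{t^2b^2}{1+ta}\ \ge\ t\Big(a+\frac{b^2}{1+a}\Big)=t\Big(\frac1{N_\mu(y)}-1\Big),
\]
with equality if $b=0$, which holds for symmetric $\mu$. Given $u$, define $u'$ by $1/u-1=t(1/u'-1)$. The inequality shows that $q_{\mu^{\uplus t}}(u)\ge q_\mu(u')$, that is, $t^{-1}Q_{\mu^{\uplus t}}(u)\ge Q_\mu(u')$. These are the $u$-quantiles of the two measures.
\end{proof}

\subsection{Classical convolution}

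For two independent identically distributed real random variables, inserting independent random signs does not increase the $p$-th absolute moment of the sum when $0<p\le2$. This follows from an inequality of Buja, Logan, Reeds and Shepp \cite{BLRS94}. Theorem \ref{thm:loewner} gives a free version for any number of summands. Classically, the statement fails for three.

\begin{example}
Let $\xi_1,\xi_2,\xi_3$ be independent with law $\frac23\delta_{-1}+\frac13\delta_2$, and let $\epsilon_1,\epsilon_2,\epsilon_3$ be independent random signs, independent of the $\xi_j$. Then
\[
\|\xi_1+\xi_2+\xi_3\|_1=\frac{16}9<2=\|\epsilon_1+\epsilon_2+\epsilon_3\|_1\,\|\xi_1\|_1\le\|\epsilon_1\xi_1+\epsilon_2\xi_2+\epsilon_3\xi_3\|_1 ,
\]
where the last step is Jensen's inequality. Moreover $\|\xi_1+\xi_2+\xi_3\|_0=0$, although $\|\xi_1\|_0>0$.
\end{example}

\section{Lower bounds for norms of free sums}

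Let $B$ be selfadjoint with law $\frac12(\delta_{-1}+\delta_1)$, and put $\kappa_{t,p}:=\|B^{\boxplus t}\|_p$. This is the $L^p$-norm of the Kesten--McKay law. Haar unitaries are balanced, so Lemma \ref{lem:bal} gives $\kappa_{n,p}=\|U_1+\dots+U_n\|_p$. Thus Corollary \ref{cor:norm} is the integer case of the next result.

\begin{proposition}
Let $t>1$ and $0\le p\le2$, and let $X\in L^p$ (log-integrable if $p=0$). Then
\[
\|X^{\boxplus t}\|_p\ge\kappa_{t,p}\|X\|_p,
\]
with equality for every balanced unitary. We have $\kappa_{t,0}=(t-1)^{(t-1)/2}t^{1-t/2}$. For each $p>2$ the inequality fails for projections of small trace.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:balQ}, the function $C(u):=Q_{B^{\boxplus t}}(u)=t^2u/(u+t-1)$ is increasing. Since $u_t\ge u$, the same lemma gives
\[
Q_{\tX^{\boxplus t}}(u)=C(u)Q_X(u_t)\ge C(u)Q_X(u).
\]

Let $0<p<2$. We use Theorem \ref{thm:loewner} with $f(x)=x^{p/2}$, then Lemma \ref{lem:mom}(1), and then Chebyshev's inequality for two nondecreasing functions:
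\[
\|X^{\boxplus t}\|_p^p\ge\|\tX^{\boxplus t}\|_p^p\ge\int_0^1C^{p/2}Q_X^{p/2}\,d\beta_p\ge\int_0^1C^{p/2}\,d\beta_p\int_0^1Q_X^{p/2}\,d\beta_p=\kappa_{t,p}^p\|X\|_p^p .
\]
For $p=2$, Theorem \ref{thm:loewner} gives $\|X^{\boxplus t}\|_2^2\ge\|\tX^{\boxplus t}\|_2^2=t\|X\|_2^2$, and $\kappa_{t,2}^2=t$. For $p=0$, Theorem \ref{thm:major} at $u=0$ and Lemma \ref{lem:mom}(2) give
\[
2\log\|X^{\boxplus t}\|_0\ge\int_0^1\log C(u)\,du+2\log\|X\|_0 ,
\]
and $\int_0^1\log C(u)\,du=(t-1)\log(t-1)+(2-t)\log t=2\log\kappa_{t,0}$. Equality for balanced unitaries follows from Lemma \ref{lem:bal}.

Finally let $p>2$, and let $E$ be a projection of trace $\varepsilon$. By Lemma \ref{lem:exp}, $\|E^{\boxplus t}\|_p^p/\|E\|_p^p\to t$ as $\varepsilon\downarrow0$. On the other hand, $\kappa_{t,p}^p\ge\kappa_{t,2}^p=t^{p/2}>t$.
\end{proof}

\end{document}
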